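# Characterization Theorems Beyond Domain Separability

Claude

*Autonomous unpublished manuscript*

**Discussion of Zhang and Wang (2020)**

## 1 Outer independence in two coordinate systems

Zhang and Wang (2020) drew an appealing idea from the work of Engelke and Hitz (2020). A random vector on a general set $\Omega$ may be regarded as having independent coordinates if it arises from truly independent ones by conditioning on $\Omega$. This *outer independence* extends the quasi-independence of Goodman (1968) and requires no densities.

Ordinary independence rarely survives a change of coordinates. That is why it characterizes the normal and gamma laws, and why independent component analysis works. Outer independence is far weaker, because $\Omega$ is arbitrary. We ask which laws are outer independent in two coordinate systems at once. We obtain a structure theorem for arbitrary laws and arbitrary Borel sets $\Omega$, and use it to study when independent sources can be unmixed after an unknown selection.

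**Definition 1.** Let $d\ge2$, and let $\Phi=(\Phi_1,\dots,\Phi_d):U\to V$ be a $C^1$ diffeomorphism between open subsets of $\mathbb R^d$.

(a) A random vector $\mathbf Y$ is *outer independent* if $\mathbf Y\overset d=(\mathbf W\mid \mathbf W\in\Omega)$ for some $\mathbf W$ with independent coordinates and some Borel set $\Omega$ with $P(\mathbf W\in\Omega)>0$. For $d=2$ this is Zhang and Wang's $Y_1\perp\!\!\!\perp_o Y_2$, except that we exclude conditioning on null events.

(b) An invertible matrix is *mixing* if it maps no coordinate subspace, other than $\{0\}$ and $\mathbb R^d$, onto a coordinate subspace. The map $\Phi$ is *mixing* if $D\Phi(x)$ is mixing for every $x$. For $d=2$, this says that the four partial derivatives never vanish.

(c) An *analytic solution* for $\Phi$ is a function $p$ on a connected open set $O\subset U$ such that
$$p(x)=\prod_{j=1}^d f_j(x_j)=|\det D\Phi(x)|\prod_{i=1}^d g_i(\Phi_i(x)),$$
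where the $f_j$ and $g_i$ are positive and real analytic.

**Proposition 1.** Let $\Phi$ be real analytic and mixing, and let $\mathbf Y$ take values in $U$. If $\mathbf Y$ and $\Phi(\mathbf Y)$ are both outer independent, then the law of $\mathbf Y$ has the form
$$\pi+\sum_m p_m(x)1_{E_m}(x)\,dx. \tag{1}$$
Here $\pi$ is a discrete measure, the sum is countable, each $p_m$ is an analytic solution on some $O_m$, and the sets $E_m\subset O_m$ are Borel and disjoint.

**Remark 1.** Atoms and infinitely many different $p_m$ can occur. Take finitely many points and countably many compact sets $E_m\subset O_m$, and suppose that each of the $2d$ functions $x_j,\Phi_i$ maps these objects to pairwise disjoint sets. The factors can then be prescribed separately on each image. Thus (1), after normalization, satisfies the hypotheses for any masses at the points and sufficiently small multiples of any $p_m$.

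For linear maps the mixing condition is necessary. If a proper nonzero coordinate subspace is mapped onto a coordinate subspace, the uniform law on a cube in that subspace is a counterexample.

**Remark 2.** Proposition 1 applies to conditional outer independence given $\mathbf Y_B$, one conditional law at a time. It also applies to Zhang and Wang's inner independence when $\Omega$ is open, since conditioning on a small ball then gives outer independence in both coordinate systems. It cannot apply to inner independence on arbitrary sets, which holds vacuously for a continuous law on a generic short segment.

Without conditioning, this question has a long history. Kac (1939), Bernstein (1941), Darmois (1953) and Skitovich (1954) treated linear maps. Lukacs (1955) treated the sum and ratio, and Letac and Wesołowski (2000) the Matsumoto–Yor map. Kołodziejek et al. (2025) completed the characterizations for the maps of Sasada and Uozumi (2024). Gyotoku (2026) treated general planar maps through web geometry, under regularity assumptions on the laws. Proofs that avoid densities have relied on Fourier or Laplace-type transforms, which no longer factorize after conditioning on $\Omega$. We know of no earlier characterization that allows an arbitrary conditioning set.

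Two results replace the transforms. The first uses only null sets and one derivative.

**Proposition 2.** Let $\Phi$ be $C^1$ and mixing, and let $\mu_j,\nu_i$ be finite Borel measures on $\mathbb R$. If a finite measure $\kappa$ on $U$ satisfies
$$\kappa\ll\mu_1\otimes\cdots\otimes\mu_d,\qquad \Phi_*\kappa\ll\nu_1\otimes\cdots\otimes\nu_d,$$
then $\kappa$ is the sum of a discrete measure and a measure with a Lebesgue density.

For example, if $W_1,W_2$ are independent and singular continuous, the law of $(W_1+W_2,W_1-W_2)$ is singular with respect to every product probability measure. Likewise, if $\mathbf Y$ and $\Phi(\mathbf Y)$ both have finite mutual information between their coordinates, the law of $\mathbf Y$ has no singular continuous part.

The second result concerns a functional equation that is known to hold only on a measurable set.

**Proposition 3.** Let $\phi_1,\dots,\phi_n,\psi$ be real analytic on an open set $U\subset\mathbb R^d$, $d\ge2$. Suppose that at every point the gradients $\nabla\phi_k$ are pairwise linearly independent and span $\mathbb R^d$. Let $g_k:\mathbb R\to\mathbb R$ be Borel functions such that
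$$\sum_{k=1}^n g_k(\phi_k(x))=\psi(x) \tag{2}$$
on a Borel set $E\subset U$. Then, up to a Lebesgue null set, $E$ is a countable disjoint union of Borel sets $E_m$ with the following property. There are analytic functions $\tilde g_{k}$, depending on $m$, that satisfy (2) throughout a ball containing $E_m$, and $g_k\circ\phi_k=\tilde g_{k}\circ\phi_k$ on $E_m$ for every $k$.

For open $E$, regularity of measurable solutions is known; see Járai (2005) and Pirio (2002). Ger et al. (2013) allow a null exceptional set in the Lukacs case. The sublevel set inequalities of Christ (2020, 2022) do concern general measurable sets, and they are quantitative. They treat three terms in the plane and assume that the analytic solutions are trivial.

In the classical examples, the pieces in (1) can be listed explicitly. The argument is the rank bound for webs (Blaschke and Bol, 1938), which Gyotoku (2026) used for ordinary independence.

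**Proposition 4.** Let $d=2$, let $U$ be connected, and let $\Phi$ be analytic and mixing. Suppose that $p_\theta=p_0\exp(\theta_1T_1+\theta_2T_2+\theta_3T_3)$ is an analytic solution on $U$ for every $\theta\in\mathbb R^3$, with $1,T_1,T_2,T_3$ linearly independent. Then every piece $p_m$ in (1) is a constant multiple of some $p_\theta$.

Direct substitution verifies the hypothesis in the following cases.

| $\Phi(x,y)$ | $U$ | $p_\theta(x,y)$ |
|---|---|---|
| $(x+y,\ x-y)$ | $\mathbb R^2$ | $\exp\{\theta_1x+\theta_2y+\theta_3(x^2+y^2)\}$ |
| $(x+y,\ x/y)$ | $(0,\infty)^2$ | $x^{\theta_1}y^{\theta_2}\exp\{\theta_3(x+y)\}$ |
| $\left(\frac1{x+y},\ \frac1x-\frac1{x+y}\right)$ | $(0,\infty)^2$ | $x^{-\theta_1-1}y^{\theta_1-1}\exp\{\theta_2(x+y)+\theta_3/x\}$ |

Apart from atoms, therefore, the Kac–Bernstein, Lukacs and Matsumoto–Yor characterizations survive every selection, piece by piece. The parameters are no longer constrained by integrability.

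We turn to independent component analysis. Without selection, nonconstant independent sources can be recovered from an invertible linear mixture, up to order and scale, if and only if at most one of them is Gaussian (Comon, 1994).

**Definition 2.** Let $\mathbf W$ have independent coordinates with laws $\mu_1,\dots,\mu_d$.

(a) An invertible matrix $M$ is *admissible* for $\mathbf W$ if $(M\mathbf W\mid\mathbf W\in\Omega)$ is outer independent for some $\Omega$ of positive probability. We call $\mathbf W$ *identifiable under selection* if every admissible matrix has exactly one nonzero entry in each row.

(b) A law on $\mathbb R$ has a *Gaussian patch* if the density of its absolutely continuous part equals $e^q$ on a set of positive Lebesgue measure, for some polynomial $q$ of degree at most two. It has an *exponential patch* if $q$ can be taken of degree at most one.

**Proposition 5.**

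(a) Suppose that all $\mu_j$ have densities. Then $\mathbf W$ is identifiable under selection if and only if no $\mu_j$ has an exponential patch and at most one has a Gaussian patch.

(b) Suppose that the $\mu_j$ have no atoms and at most one has a Gaussian patch. Then every admissible matrix becomes triangular after permuting its rows and columns.

(c) For every invertible triangular $M$ and every $\epsilon\in(0,1)$, there are singular continuous $\mu_j$ for which $M$ is admissible with $P(\mathbf W\in\Omega)>1-\epsilon$.

Thus logistic and Student sources are identifiable under selection, whereas Laplace and uniform sources are not. Parts (b) and (c) show that the ambiguities possible for singular continuous sources are exactly the triangular ones.

## 2 Proofs of propositions

We write $|A|$ for Lebesgue measure and $B(x,r)$ for the closed Euclidean ball. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

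We use two forms of Besicovitch's theorem for finite Borel measures $\rho,\tau$ on a Euclidean space (Mattila, 1995, Chapter 2). First, $\tau(B(x,r))/\rho(B(x,r))$ has a finite limit as $r\to0$ for $\rho$-almost every $x$. Second, $\rho$-almost every point $x$ of a Borel set $K$ is a *density point*, meaning that $\rho(B(x,r)\setminus K)/\rho(B(x,r))\to0$.

### 2.1 Proof of Proposition 1 from Propositions 2 and 3

*Proof.* Let $\rho=\bigotimes\mu_j$ and $\sigma=\bigotimes\nu_i$ be the product laws that yield $\mathbf Y$ and $\Phi(\mathbf Y)$ by conditioning on $\Omega_1$ and $\Omega_2$. Put $\Omega=\Omega_1\cap\Phi^{-1}(\Omega_2)$. Then $P(\mathbf Y\in\Omega)=1$, and
$$P(\mathbf Y\in A)=c\,\rho(A)=c'\sigma(\Phi(A))\qquad\text{for Borel }A\subset\Omega.$$
By Proposition 2, the law of $\mathbf Y$ is $\pi+p\,dx$ with $\pi$ discrete.

Let $f_j,g_i$ be the densities of the absolutely continuous parts of $\mu_j,\nu_i$. A product with a singular factor is singular, and $\Phi$ and $\Phi^{-1}$ preserve Lebesgue null sets. Hence, almost everywhere on $\Omega$,
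$$p(x)=c\prod_jf_j(x_j)=c'|\det D\Phi(x)|\prod_ig_i(\Phi_i(x)). \tag{3}$$

The gradients of $x_1,\dots,x_d,\Phi_1,\dots,\Phi_d$ are pairwise independent. Indeed, if $\nabla\Phi_i$ were proportional to the $j$th unit vector $e_j$, then $D\Phi$ would map the $j$th coordinate hyperplane onto the $i$th. Taking logarithms in (3) on $\{p>0\}$ and applying Proposition 3 gives (1). $\square$

### 2.2 Proof of Proposition 2

The idea of examining all blow-ups at a typical point comes from geometric measure theory, in particular Preiss (1987).

*Proof.* Put $\rho=\bigotimes\mu_j$, $\sigma=\bigotimes\nu_i$ and $\sigma^*(A)=\sigma(\Phi(A))$. Suppose that $\kappa$ has a nonzero part $\kappa_s$ that is singular and has no atoms. On the set where $d\kappa_s/d\rho$ and $d\kappa_s/d\sigma^*$ are both positive, the measures $\kappa_s,\rho,\sigma^*$ are equivalent. Hence there is a compact set $K\subset U$ such that:

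- $|K|=0$ and $\rho(K)>0$;
- $K$ contains no atom of $\rho$;
- $\rho$ and $\sigma^*$ have the same null subsets of $K$.

To *shrink* $K$ means to replace it by a compact subset of positive $\rho$-measure. This preserves all three properties. We derive a contradiction in five steps.

**Step 1: comparing the $2d$ measures.** For an invertible matrix $M$, form a directed graph on the vertices $x_1,\dots,x_d,u_1,\dots,u_d$. Draw $x_j\to u_i$ when $M_{ij}\ne0$, and $u_i\to x_j$ when $(M^{-1})_{ji}\ne0$.

If $M$ is mixing, this graph is strongly connected. To see this, let $J$ and $I$ index the $x$- and $u$-vertices reachable from a given vertex, including that vertex. Then $M\mathbb R^J\subset\mathbb R^I$ and $M^{-1}\mathbb R^I\subset\mathbb R^J$. Thus $M\mathbb R^J=\mathbb R^I\neq\{0\}$, and both index sets are full.

Choose $a$ in the support of $\rho|_K$, and use the graph of $D\Phi(a)$. There are open cubes $Q\ni a$ and $Q'\ni\Phi(a)$, and a constant $L\ge1$, such that the partial derivatives of $\Phi$ and $\Phi^{-1}$ corresponding to arrows have absolute value at least $1/L$ on these cubes. Shrink $K$ so that $K\subset Q$ and $\Phi(K)\subset Q'$.

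For a measure $\mu$ on $\mathbb R$, write $\mu(t,r)=\mu([t-r,t+r])$. Consider an arrow $x_j\to u_i$, and fix the other coordinates $x_{-j}$. The map $t\mapsto\Phi_i(t,x_{-j})$ is strictly monotone on the $j$th side of $Q$, so $\tau(A)=\nu_i(\Phi_i(A,x_{-j}))$ defines a finite measure there. For small $r$,
$$\nu_i(\Phi_i(x),r)\le\tau(x_j,Lr).$$
The theorems of Besicovitch and Fubini now give, for $\rho$-almost every $x\in K$,
$$\nu_i(\Phi_i(x),r)=O\big(\mu_j(x_j,Lr)\big)\qquad(r\to0).$$
The same argument with $\Phi^{-1}$ and $\sigma$ handles the arrows $u_i\to x_j$.

For a vertex $v$, let $m_v$ denote its measure, $\mu_j$ or $\nu_i$, and let $v(x)$ denote its value, $x_j$ or $\Phi_i(x)$. Chain the estimates along directed paths, and shrink $K$ to make the constants uniform. With $\Lambda=L^{2d}$, we obtain
$$m_w(w(x),r)\le C\,m_v(v(x),\Lambda r) \tag{4}$$
for all vertices $v,w$, all $x\in K$ and all $r\le r_0$.

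**Step 2: homogeneity.** We show that, after shrinking $K$ and $r_0$, there is a positive nondecreasing function $h$ such that
$$h(2r)\le Ch(r),\qquad m_v(v(x),r)\asymp h(r) \tag{5}$$
for all $v$, all $x\in K$ and all $r\le r_0$.

Cover $K$ by an open set of measure less than $2\rho(K)$, and split that set into disjoint dyadic cubes. In one of them, say $R_1\times R'\subset\mathbb R\times\mathbb R^{d-1}$, the set $K$ has relative $\rho$-measure greater than $1/2$. By Fubini's theorem, there is a compact $A\subset R_1$ with $\mu_1(A)>0$ such that each section $\{x_{-1}:(t,x_{-1})\in K\}$, $t\in A$, carries more than half of the measure of $R'$.

Any two of these sections intersect. For $s,t\in A$, apply (4) at $(s,x_{-1})$ and $(t,x_{-1})$, where $x_{-1}$ is a common point. This gives, for small $r$,
$$\mu_1(s,r)\le C\mu_2(x_2,\Lambda r)\le C^2\mu_1(t,\Lambda^2r). \tag{6}$$

For $t\in A$, the set $A\cap[t-2r,t+2r]$ is covered by boundedly many intervals of radius $r/\Lambda^2$ centred in $A$. By (6), its measure is at most $C\mu_1(t,r)$. At a density point of $A$ we therefore have $\mu_1(t,2r)\le2C\mu_1(t,r)$ for small $r$.

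Choose a compact $A'\subset A\cap\operatorname{supp}\mu_1$ of positive measure on which this holds for a uniform range of $r$. Fix $t_0\in A'$ and put $h(r)=\mu_1(t_0,r)$. By (6), $\mu_1(t,r)\asymp h(r)$ on $A'$. Shrink $K$ to $K\cap\{x_1\in A'\}$, which has positive measure by the choice of $A$. Then (4) yields (5).

In particular, $\rho(B(x,r))\asymp h(r)^d\asymp\sigma(B(\Phi(x),r))$ for $x\in K$. From now on $K$ is fixed.

**Step 3: tangent sets are products in both coordinate systems.** For $\rho$-almost every $x\in K$, the point $x$ is a $\rho$-density point of $K$ and $\Phi(x)$ is a $\sigma$-density point of $\Phi(K)$. Fix such an $x$, and put $M=D\Phi(x)$.

A *tangent set* at $x$ is a closed set $S$ that is a limit of $(K-x)/r_m$ for some $r_m\to0$, in the sense of locally uniform convergence of distance functions. By the Arzelà–Ascoli theorem, every sequence $r_m\to0$ has a subsequence that gives a tangent set. We have $0\in S$ and $(\Phi(K)-\Phi(x))/r_m\to MS$.

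We claim that $S=S_1\times\cdots\times S_d$. Take $s^1,\dots,s^d\in S$, and choose $x^{j,m}\in K$ with $(x^{j,m}-x)/r_m\to s^j$. For fixed $\epsilon>0$, consider the cube
$$\prod_j\,[x^{j,m}_j-\epsilon r_m,\ x^{j,m}_j+\epsilon r_m].$$
By (5), it has $\rho$-measure at least $c_\epsilon h(r_m)^d$. It lies in $B(x,Rr_m)$ for a fixed $R$, and $\rho(B(x,Rr_m)\setminus K)=o(h(r_m)^d)$. So it meets $K$ for large $m$. Since $\epsilon$ is arbitrary, $(s^1_1,\dots,s^d_d)\in S$, which proves the claim. The same argument with $\sigma$ shows that $MS$ is a product.

Now let $j\ne l$, $s\in S_j$ and $t,t'\in S_l$. The points $y=se_j+t'e_l$ and $y'=se_j+te_l$ belong to $S$. Replacing the $i$th coordinate of $My$ by that of $My'$ gives another point of $MS$. Applying $M^{-1}$ and reading the $j$th coordinate, we find
$$s+(M^{-1})_{ji}M_{il}(t-t')\in S_j.$$
Since $0\in S_j\cap S_l$, iteration shows that $S_j$ contains every integer multiple of $(M^{-1})_{ji}M_{il}t$.

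The graph of $M$ is strongly connected and $d\ge2$. So any two indices $l,j$, equal or not, are joined by a chain of such steps with nonzero coefficients. Hence there are numbers $\gamma_{jl}\ne0$ with
$$\mathbb Z\,\gamma_{jl}\,t\subset S_j\qquad\text{for all }j,l\text{ and all }t\in S_l. \tag{7}$$

**Step 4: every tangent set at $x$ is $\mathbb R^d$.** By (7), a tangent set other than $\{0\}$ is unbounded, and a tangent set that accumulates at $0$ equals $\mathbb R^d$.

Suppose that $S\ne\mathbb R^d$. Then $0$ is isolated in $S$. After multiplying the $r_m$ by a constant, we may assume that $S\cap B(0,1)=\{0\}$. Put
$$r_m'=\max\{|y-x|:y\in K\cap B(x,r_m)\}.$$
Then $r_m'/r_m\to0$. Also $r_m'>0$, because $x$ is a density point of $K$ and is not an atom. A tangent set along $r_m'$ lies in $B(0,1)$ and contains a unit vector. This is impossible.

It follows that
$$\operatorname{dist}(y,K)=o(|y-x|)\qquad(y\to x). \tag{8}$$
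Otherwise, rescaling by $|y-x|$ along a sequence of bad points would give a tangent set that omits a unit vector.

**Step 5: the contradiction.** By (8), there are $r_1>0$ and a compact $K'\subset K$ with $\rho(K')>0$ such that
$$\operatorname{dist}(y,K)\le|y-x|/(10\sqrt d)\qquad\text{for }x\in K',\ |y-x|<r_1.$$
Let $D$ be a small half-open dyadic cube, of side $\ell(D)$, whose parent meets $K'$. Some point of $K$ is within $\ell(D)/5$ of the centre of $D$. The cube of half-side $\ell(D)/5$ about that point lies in $D$, so (5) gives
$$\rho(D)\ge c\,h(\ell(D))^d. \tag{9}$$

Put $\vartheta(r)=h(r)^d/r^d$. The set $K$ can be covered by $O(r^{-d})$ balls of radius $r$ centred in $K$, so $\rho(K)\le C\vartheta(r)$ for small $r$. Since $\vartheta$ is bounded away from zero, there are arbitrarily small dyadic numbers $\ell$ such that
$$\vartheta(\ell)\le2\vartheta(\ell')\qquad\text{for all dyadic }\ell'\le\ell.$$

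Let $x$ be a density point of $K'$, and let $D_0\ni x$ be the dyadic cube with such a side $\ell$. The maximal dyadic subcubes $D\subset D_0$ that miss $K'$ partition $D_0\setminus K'$, and their parents meet $K'$. Since $|K'|=0$, we have $\sum_D\ell(D)^d=\ell^d$. By (9),
$$\rho\big(B(x,\sqrt d\,\ell)\setminus K'\big)\ge c\sum_D\vartheta(\ell(D))\,\ell(D)^d\ge\frac c2h(\ell)^d\ge c'\rho\big(B(x,\sqrt d\,\ell)\big).$$
This contradicts the choice of $x$. $\square$

### 2.3 Proof of Proposition 3

The comparison of polynomial approximations across scales in Step 3 follows Campanato (1964). The passage to a differential equation in Step 4 goes back to Abel; see Pirio (2002).

*Proof.* By exhaustion, we only need to show that every Borel set $E$ of positive measure on which (2) holds has a subset of positive measure with the stated property. After reducing $E$ and truncating the $g_k$, we may assume that the $g_k$ are bounded. By translations and rescalings, we may also assume that $0$ is a Lebesgue density point of $E$, that $\phi_k(0)=0$, and that $\omega_k=\nabla\phi_k(0)$ is a unit vector.

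Put $\ell_k(x)=\omega_k\cdot x$. For a tuple $u=(u_1,\dots,u_n)$ of functions of one variable, put $Tu=\sum_ku_k\circ\phi_k$.

For $l\ne k$, choose a vector $\xi_{kl}$ with $\ell_l(\xi_{kl})=0$ and $\ell_k(\xi_{kl})=1$. The operator $D_k=\partial_{\omega_k}\prod_{l\ne k}\partial_{\xi_{kl}}$ has order $n$ and satisfies
$$D_k(f\circ\ell_l)=\delta_{kl}\,f^{(n)}\circ\ell_k. \tag{10}$$

**Step 1: norms adapted to $E$.** Let $I=(-1,1)$ and $\Pi=\{x:\ell_k(x)\in I\text{ for all }k\}$. This is a bounded convex set, and $\ell_k(\Pi)=I$. Fix an open ball $B$ containing its closure. The functions $\phi_k^r(x)=\phi_k(rx)/r$ equal $\ell_k+O(r)$ in $C^1(\overline B)$, and we set $\phi_k^0=\ell_k$. Throughout, $r$ is small.

For a bounded function $\chi$ on $B$, let $w_k^r[\chi]$ be the density of the image of $\chi\,dx$ under $\phi_k^r$. For $k\ne l$, define $w_{kl}^r[\chi]$ in the same way from the pair $(\phi_k^r,\phi_l^r)$. This pair can be completed by $d-2$ fixed linear forms to a map that is $C^1$-close to a linear isomorphism. Hence these densities exist and are bounded by $C\sup|\chi|$. Moreover, if the $\chi_r$ are uniformly bounded and $\chi_r\to\chi_0$ in $L^1(B)$, then
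$$w_k^r[\chi_r]\to w_k^0[\chi_0],\qquad w_{kl}^r[\chi_r]\to w_{kl}^0[\chi_0]\qquad\text{in }L^2. \tag{11}$$
Indeed, convergence in $L^1$ holds for a fixed $\chi\in C_c(B)$ by change of variables. It extends to the general case because taking images does not increase the $L^1$ norm. The uniform bound then gives convergence in $L^2$.

Let $\Pi_r=\{x\in B:\phi_k^r(x)\in I\text{ for all }k\}$. We claim that $w_k^r[1_{\Pi_r}]\ge c_0>0$ almost everywhere on $I$. Since $|\ell_l(\omega_k)|<1$ for $l\ne k$, there is $\delta>0$ such that the cylinder
$$\{t\omega_k+y:\ |t|\le1+\delta,\ y\perp\omega_k,\ |y|\le\delta\}$$
lies in $B$ and satisfies $|\ell_l|\le1-\delta$ for all $l\ne k$. On each segment with $y$ fixed, $\phi_k^r$ covers $I$ with slope between $1/2$ and $2$, while the other $\phi_l^r$ stay in $I$. The claim follows.

We now discard the fibres on which $E$ is thin. Define
$$G_k^r=\{t\in I:w_k^r[1_{B\setminus r^{-1}E}](t)\le c_0/4\},$$
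$$F_r=\{x\in B\cap r^{-1}E:\phi_k^r(x)\in G_k^r\text{ for all }k\}.$$
Since $|B\setminus r^{-1}E|\to0$, Markov's inequality gives $|I\setminus G_k^r|\to0$. Hence $1_{F_r}\to1_\Pi$ in $L^1$. Using the bound on $w^r_{kl}[1]$, we have, almost everywhere on $G_k^r$,
$$w_k^r[1_{F_r}]\ge c_0-\frac{c_0}4-C\sum_{l\ne k}|I\setminus G_l^r|\ge\frac{c_0}2. \tag{12}$$

For a tuple $u$ and a function $f$ of $d$ variables, put
$$\|u\|_r^2=\sum_k\int_{G_k^r}u_k(rt)^2dt,\qquad |f|_r^2=\int_{F_r}f(rx)^2dx.$$
Then $|Tu|_r\le C\|u\|_r$. Let $\|u\|_r^*$ be defined like $\|u\|_{r/2}$, but with integration over $\{t\in G_k^{r/2}:t/2\in G_k^r\}$. Then
$$\|u\|_r^*\le\|u\|_{r/2},\qquad\|u\|_r^*\le\sqrt2\,\|u\|_r. \tag{13}$$

Let $\mathcal P_N$ be the space of tuples of polynomials $P_k(t)=\sum_{s\le N}P_{ks}t^s$. All our domains of integration converge in measure to $I$ or to $\Pi$. So, for $P\in\mathcal P_N$ and for a polynomial $R(x)=\sum_{|\alpha|\le N}R_\alpha x^\alpha$,
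$$\|P\|_r\asymp\|P\|_r^*\asymp\max_{k,s}|P_{ks}|r^s,\qquad|R|_r\asymp\max_\alpha|R_\alpha|r^{|\alpha|}. \tag{14}$$
Here and below, the constants and the allowed range of $r$ may depend on $N$.

**Step 2: the main estimate.** Fix $N\ge n$. We show that, for small $r$,
$$\|u\|_r+|R|_r\le C\,|Tu-R|_r \tag{15}$$
whenever $R$ is a polynomial of degree at most $N$, $\|u\|_r<\infty$, and $u$ is orthogonal to $\mathcal P_N$ with respect to $\|\cdot\|_r$.

Suppose not. Along some sequence $r\to0$ there are then such $u^r,R^r$ with
$$\|u^r\|_r+|R^r|_r=1,\qquad|Tu^r-R^r|_r\to0.$$
Put $v_k^r(t)=u_k^r(rt)1_{G_k^r}(t)$ and $S^r(x)=R^r(rx)$. Along a subsequence, $v_k^r\to v_k$ weakly in $L^2(I)$, and $S^r$ converges to a polynomial $S$ by (14). Each $v_k$ is orthogonal to the polynomials of degree at most $N$.

Integrate $\sum_kv_k^r\circ\phi_k^r-S^r$ against $\chi1_{F_r}$, with $\chi\in C_c(\Pi)$, and use (11). This gives $\sum_kv_k\circ\ell_k=S$ almost everywhere on $\Pi$. Apply $\partial_{\omega_k}^{N+1-n}D_k$ in the sense of distributions. By (10), $v_k^{(N+1)}=0$ on $I$. Orthogonality now forces $v_k=0$ for all $k$, and so $S=0$.

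Consequently $|R^r|_r\to0$, $\|u^r\|_r\to1$ and $|Tu^r|_r\to0$. On the other hand,
$$|Tu^r|_r^2=\sum_k\int(v_k^r)^2\,w_k^r[1_{F_r}]+\sum_{k\ne l}\iint v_k^r(s)v_l^r(t)\,w_{kl}^r[1_{F_r}](s,t)\,ds\,dt.$$
By (12), the first sum is at least $c_0\|u^r\|_r^2/2$. The second tends to zero, because $v_k^r\otimes v_l^r\to0$ weakly and the kernels converge strongly by (11). This contradiction proves (15).

**Step 3: a formal solution.** From now on $r$ runs through small powers of $1/2$. Let $P^r$ be the orthogonal projection of $g=(g_k)$ on $\mathcal P_N$ with respect to $\|\cdot\|_r$. Put $b_r=1+\max_{k,s}|P^r_{ks}|$.

On $rF_r\subset E$ we have $T(g-P^r)=\psi-TP^r$. On $rB$, the right side differs from its Taylor polynomial of degree $N$ by at most $Cb_rr^{N+1}$. Taking that polynomial as $R$ in (15), we get
$$\|g-P^r\|_r\le Cb_rr^{N+1}.$$
Compare the scales $r$ and $r/2$ by means of (13) and (14). This yields
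$$|P^r_{ks}-P^{r/2}_{ks}|\le C(b_r+b_{r/2})\,r^{N+1-s}\qquad(0\le s\le N). \tag{16}$$
In particular, $(1-Cr)b_{r/2}\le(1+Cr)b_r$, so $b_r$ stays bounded as $r\to0$. Summing (16) shows that $P^r$ converges to some $P^{[N]}\in\mathcal P_N$, with $|P^r_{ks}-P^{[N]}_{ks}|=O(r^{N+1-s})$. Therefore
$$\|g-P^{[N]}\|_r=O(r^{N+1}),\qquad|\psi-TP^{[N]}|_r=O(r^{N+1}). \tag{17}$$

By (14), the first estimate shows that $P^{[N]}$ is the truncation of $P^{[N+1]}$. The second shows that the Taylor polynomial of degree $N$ of $\psi-TP^{[N]}$ vanishes. Thus the $P^{[N]}$ are the partial sums of a tuple $\tilde g$ of formal power series with $T\tilde g=\psi$.

**Step 4: the formal solution converges.** Apply $D_1,\dots,D_n$ to $T\tilde g=\psi$. The chain rule gives $n$ linear equations, with analytic coefficients, in the series $\tilde g_l^{(s)}\circ\phi_l$, $s\le n$. By (10), the coefficient matrix of the derivatives of order $n$ is the identity at $0$. So each $\tilde g_k^{(n)}\circ\phi_k$ is an affine function of the derivatives of lower order, with coefficients analytic near $0$.

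Choose a vector $\xi$ with $\ell_k(\xi)\ne0$ for all $k$. The vector of formal series
$$\Gamma(t)=\big(\tilde g_k^{(s)}(\phi_k(t\xi))\big)_{1\le k\le n,\ 0\le s<n}$$
then satisfies a system $\Gamma'=A(t)\Gamma+b(t)$ with analytic coefficients. A formal solution of this system is determined by $\Gamma(0)$, so it converges by Cauchy's existence theorem. Since $t\mapsto\phi_k(t\xi)$ has an analytic local inverse, each $\tilde g_k$ converges. Hence $\tilde g$ is analytic and solves (2) on a ball about $0$.

**Step 5: the two solutions agree.** Put $u=g-\tilde g$. Then $Tu=0$ on $E$ near $0$, and (17) gives
$$\|u\|_r=O(r^{N})\qquad\text{for every }N. \tag{18}$$

At scale $r$, write $u=P+z$ with $P\in\mathcal P_n$ and $z$ orthogonal to $\mathcal P_n$. Let $R=-\sum_kP_k\circ\ell_k$. On $rF_r$,
$$Tz-R=\sum_k(P_k\circ\ell_k-P_k\circ\phi_k).$$
We have $|\phi_k-\ell_k|\le Cr^2$ on $rB$. By (14), we also have $|P_k'(t)|\le C\|P\|_r/r$ for $t=O(r)$. Hence (15) gives $\|z\|_r\le Cr\|P\|_r$. By (13) and (14), for all small $r$,
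$$\|u\|_{r/2}\ge\|P\|_r^*-\|z\|_r^*\ge(c-Cr)\|P\|_r\ge c'\|u\|_r,$$
where $c'>0$ does not depend on $r$.

Iterating, we obtain $\|u\|_{2^{-m}r}\ge(c')^m\|u\|_r$ for all $m$. This is compatible with (18) only if $\|u\|_r=0$. Thus $g_k\circ\phi_k=\tilde g_k\circ\phi_k$ almost everywhere on $rF_r$, which is a subset of $E$ of positive measure. $\square$

### 2.4 Proof of Proposition 4

*Proof.* Let $p$ be an analytic solution on $O$, fix $a\in O$, and put $(\phi_1,\dots,\phi_4)=(x_1,x_2,\Phi_1,\Phi_2)$. Let $\mathcal A$ be the space of tuples of analytic germs $(g_1,\dots,g_4)$ with $g_k(\phi_k(a))=0$ and $\sum_kg_k\circ\phi_k=0$.

If all four germs vanish to order at least $s$, their coefficients of order $s$ give a linear relation among the $s$th powers of the forms $d\phi_k(a)$. These are four pairwise independent forms in two variables, so their $s$th powers span a space of dimension $\min(4,s+1)$. There are thus two independent relations for $s=1$, one for $s=2$, and none for $s\ge3$. Filtering by the order of vanishing gives $\dim\mathcal A\le3$.

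After subtracting its value at $a$, each of $T_1,T_2,T_3$ and $\log(p/p_0)$ has the form $g_1(x_1)+g_2(x_2)$ for some element of $\mathcal A$. The first three germs are linearly independent, since the $T_i$ are analytic and $U$ is connected. So the fourth is a linear combination of them. Hence $p=cp_\theta$ near $a$, and therefore throughout $O$. $\square$

### 2.5 Proof of Proposition 5 in the case where the sources have densities

*Proof of (a).* Let $M$ be admissible, and let $I$ be the set of rows with at least two nonzero entries. We first prove the following statement.

> $(*)$ If $I$ has at least two elements, then two sources have Gaussian patches. If $I$ has exactly one element, then some source has an exponential patch.

As in (3), the expression $\sum_j\log f_j(x_j)-\sum_i\log g_i((Mx)_i)$ is constant on a set of positive measure where all the densities are positive. A row $i\notin I$ involves a single coordinate $j(i)$, and we merge its term with the term of that coordinate. Let $J$ be the set of coordinates not of the form $j(i)$. Since $M$ is invertible, $J$ and $I$ have the same size.

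Proposition 3 gives analytic functions $a_j,b_i$ such that
$$\sum_{j=1}^da_j(x_j)=\sum_{i\in I}b_i((Mx)_i)+\text{constant}$$
on a ball. For each $j\in J$, we have $f_j=e^{a_j}$ on a set of positive measure.

The standard Hessian argument (see Hyvärinen et al., 2023) now applies. For $j\ne l$,
$$\sum_{i\in I}M_{ij}M_{il}\,b_i''((Mx)_i)=0.$$
The variables $(Mx)_i$ vary independently, and each $i\in I$ has a nonzero coefficient in one of these equations. So every $b_i''$ is constant, and every $a_j$ has degree at most two. If $I=\{i\}$, then $b_i''=0$ and every $a_j$ has degree at most one. This proves $(*)$, and with it the sufficiency in (a).

We then show necessity. Suppose that $f_1(t)=e^{\alpha+\beta t}$ on a bounded set $A_1$ of positive measure. Take a bounded $A_2$ with $\mu_2(A_2)>0$, let $\Omega=\{x_1\in A_1,\ x_2\in A_2\}$, and let $Mx=(x_1+x_2,x_2,\dots,x_d)$. On $M\Omega$, the transformed density is proportional to
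$$e^{\beta u_1}\cdot e^{-\beta u_2}f_2(u_2)\cdot\prod_{j>2}f_j(u_j).$$
The first two factors become integrable when restricted to suitable bounded intervals. So $M$ is admissible.

Suppose instead that $f_1=e^{q_1}$ and $f_2=e^{q_2}$ on bounded sets $A_1,A_2$ of positive measure, where the quadratics $q_1,q_2$ have nonzero leading coefficients $\alpha_1,\alpha_2$. Define $\Omega$ as before. Let $M$ act on the first two coordinates by a small nontrivial elliptic or hyperbolic rotation that preserves $\alpha_1x_1^2+\alpha_2x_2^2$. In the new coordinates, $q_1(x_1)+q_2(x_2)$ still has no cross term. So $M$ is admissible. $\square$

### 2.6 Proof of Proposition 5 for general sources

*Proof of (b).* Let $\mathbf Y\overset d=(\mathbf W\mid\mathbf W\in\Omega)$, and suppose that $\mathbf Z=M\mathbf Y$ arises by conditioning $\bigotimes\nu_i$. Choose Lebesgue null sets that carry the singular parts of the $\mu_j$ and $\nu_i$. Partition $\Omega$ according to whether each $x_j$ and each $(Mx)_i$ lies in its null set, and keep one part of positive probability. We may thus assume that each $\mu_j$ and each $\nu_i$ is either absolutely continuous or singular. This creates no new Gaussian patches.

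Let $J$ and $I$ index the absolutely continuous $\mu_j$ and $\nu_i$. If $j\in J$ and $M_{ij}\ne0$, then $(M\mathbf W)_i$ has a density. So does $Z_i$, and hence $i\in I$. The same argument applies to $M^{-1}$, so $M\mathbb R^J=\mathbb R^I$. Listing the singular coordinates first, we have
$$\mathbf Z^s=M_s\mathbf Y^s,\qquad\mathbf Z^a=N\mathbf Y^s+M_a\mathbf Y^a,$$
with $M_s$ and $M_a$ invertible. It suffices to show that both can be permuted to triangular form.

Conditioning on $\mathbf Y^s$ is the same as conditioning on $\mathbf Z^s$. Almost surely, the conditional laws of $\mathbf Y^a$ and $\mathbf Z^a$ are the corresponding product laws conditioned on sections of the selection sets. Hence $M_a$ is admissible for the sources in $J$. By $(*)$, at most one of its rows has more than one nonzero entry. Placing that row last, and ordering the columns accordingly, makes $M_a$ triangular.

By induction on its size, $M_s$ can be permuted to block lower triangular form, with each diagonal block either $1\times1$ or mixing. Suppose that a diagonal block $M_0$ has size at least two. Let $\mathbf Y^0,\mathbf Z^0$ be its coordinates, and let $\mathbf Y',\mathbf Z'$ be those of the earlier blocks. Then $\mathbf Z'$ is an invertible linear image of $\mathbf Y'$, and
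$$\mathbf Z^0=N_0\mathbf Y'+M_0\mathbf Y^0.$$

For almost every $y'$, the conditional law $\kappa$ of $\mathbf Y^0$ given $\mathbf Y'=y'$ is absolutely continuous with respect to the product of the relevant $\mu_j$. Its image under $x\mapsto N_0y'+M_0x$ is absolutely continuous with respect to the product of the relevant $\nu_i$. These $\mu_j$ are singular and have no atoms, so $\kappa$ is singular and has no atoms. This contradicts Proposition 2. $\square$

*Proof of (c).* We use random digit expansions, a standard source of singular measures that are nearly invariant under many translations. After permuting and rescaling coordinates, we may assume that $M$ is lower triangular with unit diagonal.

For each $m\ge1$, we construct a finite product set $F_m=F_{m1}\times\cdots\times F_{md}$, with at least two points in each factor, such that
$$\#(F_m\cap M^{-1}F_m)\ge(1-2^{-m-1}\epsilon)\,\#F_m. \tag{19}$$
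Start with $F_{m1}=\{0,1\}$. Given the first $j-1$ factors, the sums $\sum_{l<j}M_{jl}t_l$ with $t_l\in F_{ml}$ form a finite set. Together with $1$, they generate a subgroup of $\mathbb R$ isomorphic to some $\mathbb Z^k$. Let $F_{mj}$ be a cube in this group, so large that translation by any one of the sums moves at most a fraction $2^{-m-1}\epsilon/d$ of the cube outside it. A union bound over $j$ gives (19).

Rescaling $F_m$ does not affect (19). Let $\delta_m$ be the smallest gap within any factor of $F_m$, and put $\tau_m=\sum_{k>m}\max_{x\in F_k}|x|$. By rescaling successively, we can arrange that
$$\tau_m<\delta_m/2,\qquad\tau_m\prod_{k\le m}\#F_k\to0.$$

Let $\boldsymbol\xi_m$ be independent and uniform on $F_m$, and put $\mathbf W=\sum_m\boldsymbol\xi_m$. The coordinates of $\mathbf W$ are independent. By the first condition, each coordinate determines its digits, so it has no atoms. By the second, each coordinate lies in a Lebesgue null set.

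Let $\Omega$ be the compact set of sums whose $m$th digit lies in $F_m\cap M^{-1}F_m$ for every $m$. By (19), $P(\mathbf W\in\Omega)\ge1-\epsilon/2$. Given $\mathbf W\in\Omega$, the vectors $M\boldsymbol\xi_m$ are independent and uniform on $MF_m\cap F_m$. Therefore
$$(M\mathbf W\mid\mathbf W\in\Omega)\overset d=(\mathbf W\mid\mathbf W\in M\Omega),$$
and the right side is outer independent. $\square$
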